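# Tangent ARM: Following the Exact Gradient of a Bounded Reward in Stochastic Binary Networks at a Cost Logarithmic in Width

Claude

*Autonomous unpublished manuscript*

## Abstract

The variance of the augment-REINFORCE-merge (ARM) estimator typically grows linearly with the number $V$ of binary units, so the usual analysis asks for a number of training steps proportional to $V$. We show that nearly all of this variance is white noise that can be made harmless. We consider sigmoid belief networks with $T$ stochastic layers, arbitrary initial weights, features of norm at most one at each unit, and any reward in $[0,1]$. We run ARM for $N\ge32T\tau^2\log(2VN)$ steps of size $\tau/N$, where $\tau\ge1$, replacing each sigmoid by its tangent line in a small window around the initial logit. On every fixed bounded test function, the trained network then agrees with a hidden run of stochastic gradient ascent on the original network whose gradient variance is $O(T\log 2V)$. The mean squared discrepancy and the squared gradient bias are $O(\tau^4\log(2VN)/N)$. For fixed $\tau$, $T$ and accuracy, $O(\log 2V)$ reward evaluations therefore reproduce the learning curve of exact gradient ascent, although so few evaluations cannot in general recover the direction of the gradient. For unmodified ARM, the worst-case threshold is $N\asymp\sqrt V$.

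## 1 Introduction

Let $z$ be a vector of $V$ independent Bernoulli variables with logits $\phi$, and suppose we wish to maximize $\mathcal E(\phi)=\mathbb E[f(z)]$ using only evaluations of $f$. With $\sigma$ the sigmoid and $u$ uniform on $(0,1)^V$, Yin & Zhou (2019, Theorem 1) showed that

$$
g=\Delta\,(u-\tfrac12),\qquad \Delta=f(\mathbf 1_{[u>\sigma(-\phi)]})-f(\mathbf 1_{[u<\sigma(\phi)]}),\tag{1}
$$

satisfies $\mathbb E g=\nabla\mathcal E(\phi)$. They extended this ARM estimator to networks with several stochastic layers.

Work on this problem has concentrated on reducing variance, through control variates (Tucker et al., 2017; Grathwohl et al., 2018), better couplings (Dong et al., 2020; Dimitriev & Zhou, 2021; Kunes et al., 2023), or a controlled bias (Shekhovtsov et al., 2020). Even for $f$ in $[0,1]$, the variance of (1) is generally of order $V$. After $N$ steps of size $\eta=\tau/N$, the accumulated noise has squared norm of order $V\tau^2/N$. Staying close to exact gradient ascent thus appears to require $N\gg V\tau^2$.

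Yin & Zhou observed, in a problem with one variable, that the ARM training curve nearly coincides with the exact one, although the individual gradients look very different. We prove a version of this observation for wide and deep networks. For rewards in $[0,1]$ and features of norm at most one, we obtain three results.

- Each ARM estimate splits into white noise and an unbiased estimator with variance $O(\log 2V)$ per layer (Theorem 1).
- After a small change to the sigmoid, the accumulated white noise has little effect on the objective, on its gradient, or on any fixed bounded test function. Training is then equivalent to low-variance gradient ascent, with errors polynomial in $\tau$ and logarithmic in $V$ (Theorem 2). Learning curves and guarantees of reaching a target reward carry over (Corollaries 3 and 4).
- Without the change, $N\gg\sqrt V$ steps suffice for fixed horizon and depth, and this order is sharp (Proposition 5).

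Zeroth-order optimization in general pays a polynomial price in the dimension (Duchi et al., 2015). The published analyses we know of that avoid this price assume a Hessian of low effective rank (Malladi et al., 2023; Yue et al., 2023). Liang et al. (2026) propose such structure as the reason that evolution strategies work on large models. Closest to our picture, Hoy et al. (2026) find that evolution strategies match a gradient method while moving almost orthogonally to it. They explain this by separating signal from diffusion on quadratic landscapes with many flat directions. We need no assumption on the landscape beyond boundedness.

We use instead the fact that the probability of a configuration is multilinear in the conditional probabilities of the units. Livnat et al. (2014) used multilinearity to treat sampling noise as a martingale in a model of evolution, with a population polynomial in $V$. Dimension-free use of implicitly represented gradients appears in property testing (De et al., 2019). Our other tools are the transportation inequality of Talagrand (1996) and the PAC-Bayesian method for uniform bounds (McAllester, 1999; Catoni, 2007).

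The gain concerns horizons with $\tau^2\log(2VN)\ll V$. A task that requires every logit to move by a constant has $\tau\gtrsim\sqrt V$, and there our bounds give no improvement.

## 2 ARM as white noise plus a low-variance estimator

We state the decomposition first and then derive it. Norms are Euclidean, $C$ denotes an absolute constant that may change between occurrences, and $\mathcal U$ is the uniform law on $(-\frac12,\frac12)^V$.

**Theorem 1 (Decomposition).** *Let $u$ be uniform on $(0,1)^V$, let $\Delta\in[-1,1]$ be any random variable on the same space, and put $g=\Delta(u-\frac12)$. On an enlarged probability space,*

$$
g=a\,\xi+\tilde g,
$$

*where $\xi\sim\mathcal U$, the scalar $a\in[0,1]$ is independent of $\xi$, and*

$$
\mathbb E\tilde g=\mathbb Eg,\qquad \mathbb E\|\tilde g\|^2\le2+\log V.
$$

*If $\Delta\in\{-1,0,1\}$, one can take $a=|\Delta|$ and obtain $\mathbb E\|\tilde g\|^2\le\frac14$.*

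The vector $\tilde g$ is used only in the analysis and is never computed.

### 2.1 Binary rewards

Talagrand (1996) proved that any law $\mu$ on $\mathbb R^V$ can be coupled with the standard Gaussian law $\mathcal N$ at mean squared distance at most $2\,\mathrm{KL}(\mu\|\mathcal N)$. The Gaussian distribution function is a bijection onto $(0,1)$ with Lipschitz constant $(2\pi)^{-1/2}$. Applying it to each coordinate, any $v\sim\mu$ on the cube can be coupled with $\xi\sim\mathcal U$ so that

$$
\mathbb E\|v-\xi\|^2\le\mathrm{KL}(\mu\|\mathcal U)/\pi.\tag{2}
$$

Put $v=\operatorname{sign}(\Delta)(u-\frac12)$, with $\operatorname{sign}(0)=1$, so that $g=|\Delta|v$. Since $v$ is always one of $\pm(u-\frac12)$, its density is at most $2$. Conditionally on an event of probability $q$, its density is at most $2/q$, and its divergence from $\mathcal U$ is at most $\log(2/q)$.

Suppose $\Delta\in\{-1,0,1\}$. Let $a=|\Delta|$ and $q=\mathbb P(a=1)$. Given $a=1$, couple $v$ and $\xi$ by (2). Given $a=0$, draw $\xi$ independently. Then $\xi$ is independent of $a$, so $\tilde g=g-a\xi$ has the same mean as $g$, and

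$$
\mathbb E\|\tilde g\|^2\le\frac{q\log(2/q)}{\pi}\le\frac{2}{e\pi}<\frac14.
$$

### 2.2 Generalization to bounded rewards

Let $n=\lceil\sqrt V\rceil$ and $a=\lfloor n|\Delta|\rfloor/n$. Apply (2) conditionally on each of the at most $n+1$ values of $a$. Again $\xi$ is independent of $a$. As the entropy of $a$ is at most $\log(n+1)$, we have $\mathbb E\|v-\xi\|^2\le\log(2n+2)/\pi$. Now $\tilde g=g-a\xi=a(v-\xi)+(|\Delta|-a)v$, and hence

$$
\mathbb E\|\tilde g\|^2\le\frac2\pi\log(6\sqrt V)+\frac{2V}{12n^2}\le2+\log V.
$$

This completes the proof of Theorem 1. ∎

### 2.3 Effect of the white noise

The following informal calculation motivates the algorithm. After $N$ steps, the white noise has moved each logit by about $\epsilon=\eta\sqrt N$. Its norm $\epsilon\sqrt V$ is large. However, independent centered perturbations of the *probabilities* do not change the mean of a multilinear function.

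The remaining difficulty is the curvature of $\sigma$. It turns centered noise in a logit into a shift of order $\epsilon^2$ in the probability. Over $V$ units, these shifts can change the objective by $\epsilon^2\sqrt V$. We remove them by making $\sigma$ linear on the small range that the noise explores.

## 3 Training through stochastic binary layers

### 3.1 Networks and the tangent ARM algorithm

Let $X$ be drawn from a fixed data distribution. There are $V$ binary units $b_1,\dots,b_V$, arranged in $T$ layers and numbered in layer order. Unit $j$ has a feature vector $x_j$, which is a fixed function of $X$ and the earlier layers satisfying

$$
\|x_j\|\le1.
$$

A *network* $Q$ specifies logits $\lambda_j$, also functions of $X$ and the earlier layers. Given these, the units of a layer are independent, with probabilities $p_j=\sigma(\lambda_j)$. We write $Q[h]$ for the expectation of $h(X,b)$.

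The *sigmoid network* $Q_W$ with weights $W=(w_j)_j$ has $\lambda_j=w_j\cdot x_j$. Set $\mathcal E_h(W)=Q_W[h]$. The objective is $\mathcal E=\mathcal E_f$ for a reward $f(X,b)\in[0,1]$.

Taking $T=1$ and $x_j=1$ recovers (1). For a fully connected layer, $x_j$ consists of the $n$ incoming bits and a constant $1$, divided by $\sqrt{n+1}$. The weights are unrestricted, so this normalization only fixes the scale of the learning rate.

For $h$ with values in $[0,1]$, define

$$
\mathcal J_h(Q)=\Big(Q[h],\ \big(Q[h\,(b_j-p_j)x_j]\big)_j\Big).
$$

The score-function identity gives $\mathcal J_h(Q_W)=(\mathcal E_h(W),\nabla\mathcal E_h(W))$.

Fix any initial weights $W_0=(w_{0,j})_j$ and a window $0\le r\le\frac14$. At iteration $t$, write $\phi_j=w_{0,j}\cdot x_j$ and $k_j=(w_{t,j}-w_{0,j})\cdot x_j$. Let $Q_t$ be the network with probabilities

$$
p_j=\begin{cases}\sigma(\phi_j)+\sigma'(\phi_j)k_j,&|k_j|\le r,\\ \sigma(\phi_j+k_j),&|k_j|>r.\end{cases}\tag{3}
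$$

These differ from the probabilities of $Q_{W_t}$ by at most $r^2/20$. The algorithm samples from $Q_t$, forms the ARM difference $\Delta_\ell$ for each layer $\ell$, and updates

$$
w_{t+1,j}=w_{t,j}+\eta\,\Delta_\ell\,(u_j-\tfrac12)\,x_j\qquad\text{for }j\text{ in layer }\ell.\tag{4}
$$

Appendix A gives the details. Each iteration uses $2T$ reward evaluations, and the trained model is $Q_t$.

For $r>0$ we call this *tangent ARM*. For $r=0$ it is *plain ARM*, namely gradient ascent with the estimator of Yin & Zhou (2019, Proposition 6). In both cases, applying (1) to a layer conditionally on the earlier layers shows that the mean update direction is the second component of $\mathcal J_f(Q_t)$.

### 3.2 Equivalence with low-variance gradient ascent

**Theorem 2 (Shadowing).** *In the setting of Section 3.1, let $\tau\ge1$, $\eta=\tau/N$ and $L=\log(2VN)$, and assume $N\ge32T\tau^2L$. Run either tangent ARM with $r=\tau\sqrt{2L/N}$ or plain ARM, and put*

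$$
\delta^2=\frac{\tau^4L}{N}\ \ \text{(tangent)},\qquad\delta^2=\frac{\tau^4L}{N}+\frac{\tau^4V}{N^2}\ \ \text{(plain)}.
$$

*On an enlarged probability space with filtration $(\mathcal F_t)$, there is an adapted sequence with $\Theta_0=W_0$ and*

$$
\Theta_{t+1}=\Theta_t+\eta\big(\nabla\mathcal E(\Theta_t)+e_t+\zeta_t\big)\tag{5}
$$

*that has the following properties.*

*(a) The noise satisfies $\mathbb E[\zeta_t\mid\mathcal F_t]=0$ and $\mathbb E[\|\zeta_t\|^2\mid\mathcal F_t]\le T(2+\log V)$.*

*(b) The bias satisfies $\mathbb E\max_{t<N}\|e_t\|^2\le C\delta^2$.*

*(c) For every fixed $h$ with values in $[0,1]$,*

$$
\mathbb E\max_{t\le N}\big|Q_t[h]-\mathcal E_h(\Theta_t)\big|^2\le C\delta^2.
$$

The sequence $\Theta_t$ is obtained by subtracting the accumulated white noise from $W_t$. It ascends the objective of the original sigmoid network. The function $h$ need not be known to the algorithm, but it must not depend on the run. This theorem and the next three results are proved in Appendix B.

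**Corollary 3 (Learning curves).** *Under the assumptions of Theorem 2, let $W^*_{t+1}=W^*_t+\eta\nabla\mathcal E(W^*_t)$ with $W^*_0=W_0$. For every fixed $h$ with values in $[0,1]$, tangent ARM satisfies*

$$
\mathbb E\max_{t\le N}\big|Q_t[h]-\mathcal E_h(W_t^*)\big|^2\le Ce^{2\tau}\,\frac{TL}{N}.
$$

*For plain ARM, replace $TL/N$ by $TL/N+V/N^2$. The same quantity bounds the squared total variation distance between $Q_{W_N^*}$ and the law of a sample from $Q_N$, averaged over training runs.*

The factor $e^{2\tau}$ allows for instability of the exact trajectory. Guarantees that tolerate small gradient errors carry over at polynomial cost, as in the next statement.

**Corollary 4 (Reaching a target reward).** *Let $\gamma,\alpha\in(0,1]$ and $\tau=4/\gamma^2$, and fix a target $\mathcal E^\circ$. Suppose that $\|\nabla\mathcal E(W)\|\ge\gamma$ whenever*

$$
\|W-W_0\|\le\tau\quad\text{and}\quad\mathcal E(W_0)-\alpha\le\mathcal E(W)\le\mathcal E^\circ.
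$$

*If $N\ge CTL\gamma^{-8}\min(\gamma,\alpha)^{-2}$, then tangent ARM, with $\eta$ and $r$ as in Theorem 2, attains $\max_{t\le N}Q_t[f]\ge\mathcal E^\circ-\alpha$ with probability at least $0.9$.*

### 3.3 The threshold for plain ARM

For fixed $\tau$ and $T$, Corollary 3 shows that plain ARM follows the exact learning curve when $N/\sqrt V\to\infty$. This order cannot be improved.

**Proposition 5 (Sharpness).** *Let $T=1$, $x_j=1$, $\sigma(w_{0,j})=\frac14$, $f(b)=\mathbf 1_{[\sum_jb_j\le V/4]}$ and $\eta=1/N$. If $N\to\infty$ and $N/\sqrt V\to0$, then plain ARM satisfies*

$$
\mathbb P\Big(\max_{t\le N}|\mathcal E(W_t)-\mathcal E(W^*_t)|\le\tfrac14\Big)\to0.
$$

## 4 A worked example

We illustrate the results analytically and report no numerical experiments. Let $T=1$, $x_j=1$ and $W_0=0$. Fix a hidden string $b^\circ$, and let $A$ be the number of coordinates where $b$ agrees with it. For a slope $0<\beta\le0.1$, put

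$$
S=\frac{A-V/2}{\sqrt V},\qquad f(b)=\min\{1,\max\{0,\tfrac12+\beta S\}\}.
$$

Then $\mathcal E(0)=\frac12$. By Hoeffding's inequality, a sample from the initial network has reward at least $0.6$ with probability at most $\exp(-1/(50\beta^2))$. Selecting the best of many samples therefore costs exponentially much in $\beta^{-2}$.

**Tangent ARM succeeds at polynomial cost.** Let $s=2b^\circ-1$, $\gamma=\beta/5$ and $\tau=4/\gamma^2$. The derivative of $\mathcal E$ in the unit direction $s/\sqrt V$ is $\operatorname{Cov}(f,S)$. Write $\mu=\mathbb ES$. As $V\to\infty$, uniformly over $\|W\|\le\tau$, the variable $S-\mu$ converges in law to $G/2$, with $G$ standard normal. Its variance is at most $\frac14$, so Gaussian integration by parts gives

$$
\operatorname{Cov}(f,S)=\tfrac\beta4\,\mathbb P\big(|\mu+G/2|<\tfrac1{2\beta}\big)+o(1).
$$

If $|\mu|\ge\frac1{2\beta}-1$, then $\mathcal E(W)$ is within $1.5\beta$ of $0$ or $1$. Thus, whenever $\mathcal E(W)\in[0.45,0.75]$, the probability above exceeds $0.9$, and $\|\nabla\mathcal E(W)\|\ge\gamma$ for large $V$. By Corollary 4, for all sufficiently large $V$, tangent ARM reaches expected reward $0.7$ with probability at least $0.9$ within $O(\beta^{-10}\log(V/\beta))$ evaluations.

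**The gradient remains unknown.** Let $b^\circ$ be uniformly random. The gradient $\nabla\mathcal E(0)$ is a positive multiple of $s$. Given its internal randomness, a procedure making $n$ evaluations can output at most $(V+1)^n$ different unit vectors $v$. Each $v\cdot s$ is subgaussian with variance parameter one. The expected cosine between the output and the gradient is therefore at most

$$
\sqrt{2n\log(V+1)/V}.
$$

For the budget above, this tends to zero as $V\to\infty$. The bound applies in particular to the direction of the displacement produced by the successful training run.

## 5 Conclusion

For sigmoid belief networks with bounded rewards and normalized features, the total variance of ARM greatly overstates the cost of training over moderate horizons. At fixed horizon, depth and accuracy, plain ARM needs order $\sqrt V$ steps in the worst case to follow exact gradient ascent, and tangent ARM needs only $O(\log 2V)$. We do not know whether the logarithm or the power of $\tau$ in Theorem 2 is necessary. Trainable deterministic layers, and unbounded or parameter-dependent rewards such as the integrand of the evidence lower bound, are not covered.

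# Appendix

## A The tangent ARM algorithm

The inputs are $W_0$, $\eta$, $N$ and $r$. For $t=0,\dots,N-1$:

1. Form $Q_t$ by (3). Draw $(X,b)$ from it, and record all features $x_j$ and probabilities $p_j$.
2. For each layer $\ell$, using fresh independent randomness:
   - Draw $u_j\sim\mathrm{Uniform}(0,1)$ for its units.
   - Keep $X$ and the earlier layers, and form two versions of layer $\ell$, namely $b_j^+=\mathbf 1_{[u_j>1-p_j]}$ and $b_j^-=\mathbf 1_{[u_j<p_j]}$.
   - Complete each version by sampling the later layers under $Q_t$, and set $\Delta_\ell=f(X,b^+)-f(X,b^-)$.
3. Update all weights by (4).

## B Proofs

We use three standard facts.

**(G) Concentration.** Suppose the Jacobian of a vector-valued map $F$ on the cube has Frobenius norm at most $c$ everywhere. For $\xi\sim\mathcal U$,

$$
\mathbb P\big(\|F(\xi)-\mathbb EF(\xi)\|>c(1+x)\big)\le e^{-x^2/2}.
$$

Indeed, $\xi$ is a $1$-Lipschitz image of a standard Gaussian vector. The Gaussian Poincaré inequality bounds the mean of the norm by $c$, and Gaussian concentration gives the tail.

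**(P) Vector martingales** (Pinelis, 1994, Theorems 3.1 and 3.5). Let $(Y_t)_{t\le N}$ be a martingale in a Hilbert space, with $Y_0=0$ and increments $d_t$. If $\|d_t\|\le c$, then $\mathbb P(\max_t\|Y_t\|\ge x)\le2e^{-x^2/(2Nc^2)}$. More generally, for $\lambda>0$,

$$
\mathbb P(\max_t\|Y_t\|\ge x)\le2e^{-\lambda x}\Big\|\prod_t\Big(1+\mathbb E_{t-1}\big[e^{\lambda\|d_t\|}-1-\lambda\|d_t\|\big]\Big)\Big\|_\infty.
$$

If $\|d_t\|$ conditionally has the tail in (G), each factor is at most $e^{C\lambda^2c^2}$. Optimizing $\lambda$ then gives the bound $2e^{-x^2/(CNc^2)}$.

**(D) Change of measure.** For probability laws $\pi,\pi_0$ and $F\ge0$, the Donsker–Varadhan inequality states that $\int F\,d\pi\le\mathrm{KL}(\pi\|\pi_0)+\log\int e^F\,d\pi_0$.

### B.1 Two deterministic lemmas

**Lemma 6 (Comparison of networks).** *Let $h$ take values in $[0,1]$.*

*(i) If each $c_j$ is a function of $X$ and the layers before unit $j$, with $|c_j|\le c$, then the vector $(Q[h\,c_j(b_j-p_j)x_j])_j$ has norm at most $c/2$.*

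*(ii) If the logits of $Q,Q'$ satisfy $|\lambda_j-\lambda'_j|\le D_j$ everywhere, then each of the two components of $\mathcal J_h(Q)-\mathcal J_h(Q')$ has norm at most $D/2$, where $D^2=\sum_jD_j^2$.*

*In particular, $\mathcal E_h$ and $\nabla\mathcal E_h$ are $\frac12$-Lipschitz.*

*Proof.* Let $B=(B_j)_j$ be a unit vector, and put $Y=\sum_jc_j(b_j-p_j)\,B_j\cdot x_j$. The summands are martingale differences in $j$, so $Q[Y^2]\le c^2/4$ and $|Q[hY]|\le c/2$. This proves (i).

For (ii), interpolate the logits linearly in $s\in[0,1]$, and take $c_j=1$ in $Y$. The score with respect to $s$ is $S=\sum_j(b_j-p_j)(\lambda_j'-\lambda_j)$. It has second moment at most $D^2/4$, which gives the bound on the first component. For the second,

$$
\frac{d}{ds}\mathbb E[hY]=\mathbb E[hYS]-\mathbb E\Big[h\sum_jp_j(1-p_j)(\lambda'_j-\lambda_j)\,B_j\cdot x_j\Big].
$$

By Cauchy–Schwarz, each term is at most $D/4$ in absolute value. ∎

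The next lemma writes the sigmoid, very accurately, as a Gaussian average of another link function.

**Lemma 7 (Deconvolution).** *There is an absolute $c_0\in(0,1)$ with the following property. For every integer $K\ge1$, with $v_0=c_0/K$, there is a smooth $\kappa:\mathbb R\to(0,1)$ satisfying $|\kappa'|\le2\kappa(1-\kappa)$ such that $\bar\kappa(\phi)=\mathbb E\kappa(\phi+\sqrt{v_0}\,G)$, with $G$ standard normal, obeys*

$$
|\bar\kappa-\sigma|\le e^{-K}\sigma'/10,\qquad|\bar\kappa'-\sigma'|\le e^{-K}\sigma'/10.
$$

*Proof.* Since $\sigma'(\phi)=1/(4\cosh^2(\phi/2))$, we have $|\sigma'(\phi+z)|\le C\sigma'(\phi)$ for real $\phi$ and complex $|z|\le1$. Cauchy's estimate gives $|\sigma^{(n)}|\le C(n-1)!\,\sigma'$ for $n\ge1$. Using $(2k)!/k!\le(2k)^k$, we obtain

$$
\frac{(v_0/2)^k}{k!}\,|\sigma^{(2k+i)}|\le Cc_0^k\,\sigma'\qquad(1\le k\le K,\ i\in\{0,1\}).\tag{6}
$$

Define

$$
\kappa_v=\sum_{k=0}^{K-1}\frac{(-v/2)^k}{k!}\sigma^{(2k)},\qquad\kappa=\kappa_{v_0}.
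$$

For small $c_0$, (6) shows that $|\kappa-\sigma|$ and $|\kappa'-\sigma'|$ are at most $\sigma'/10$. Hence $\kappa\ge0.9\sigma$, $1-\kappa\ge0.9(1-\sigma)$, and $|\kappa'|\le2\kappa(1-\kappa)$.

By the heat equation, the sum telescopes:

$$
\frac{d}{dv}\mathbb E\kappa_v(\phi+\sqrt vG)=\frac{(-v/2)^{K-1}}{2(K-1)!}\,\mathbb E\sigma^{(2K)}(\phi+\sqrt vG).
$$

Integrate this identity, and its derivative in $\phi$, over $v\in[0,v_0]$. Since $\sigma'(\phi+x)\le e^{|x|}\sigma'(\phi)$, (6) bounds both errors by $Cc_0^K\sigma'$. This is at most $e^{-K}\sigma'/10$ for small $c_0$. ∎

### B.2 Proof of Theorem 2

Put $\epsilon=\eta\sqrt N=\tau/\sqrt N$. In this proof, $r$ denotes $\epsilon\sqrt{2L}$ for both algorithms, although plain ARM does not use it in (3). The assumptions give

$$
L\ge1,\qquad\eta\le r\le\tfrac14,\qquad\epsilon^2TL\le\tfrac1{32}.
$$

**Step 1: Construction of $\Theta_t$.** At iteration $t$, condition on the past and on the sample $(X,b)$ drawn in step 1 of the algorithm. The ARM estimates of the different layers are then independent. Apply Theorem 1 to each, with independent auxiliary randomness. The couplings can be chosen measurably in the conditioning variables (Villani, 2009, Corollary 5.22). For $j$ in layer $\ell$, this gives

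$$
\Delta_\ell(u_j-\tfrac12)=a_\ell\xi_j+\tilde g_j.
$$

Given the past, $(X,b)$ and all the $a_\ell$, the full vector $(\xi_j)_{j\le V}$ has law $\mathcal U$. Let $\mathcal F_t$ contain all variables of the first $t$ iterations, and define

$$
M_0=0,\qquad M_{t+1,j}=M_{t,j}+\eta a_\ell\xi_jx_j,\qquad\Theta_t=W_t-M_t.
$$

Then $\Theta_{t+1}=\Theta_t+\eta\tilde G_t$, where $\tilde G_t=(\tilde g_jx_j)_j$ satisfies

$$
\mathbb E[\|\tilde G_t\|^2\mid\mathcal F_t]\le T(2+\log V)\le3TL.\tag{7}
$$

Its conditional mean $\bar G_t$ is the second component of $\mathcal J_f(Q_t)$. Setting $\zeta_t=\tilde G_t-\bar G_t$ and $e_t=\bar G_t-\nabla\mathcal E(\Theta_t)$ proves (5) and (a). Both (b) and (c) will follow from

$$
\mathbb E\max_{t\le N}\|\mathcal J_h(Q_t)-\mathcal J_h(Q_{\Theta_t})\|^2\le C\delta^2.\tag{8}
$$

Lemma 6(i) gives $\|\bar G_t\|\le\frac12$. With $R=\max_{t\le N}\|\Theta_t-W_0\|$, Doob's inequality yields

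$$
\mathbb E\max_{t\le N}\Big\|\eta\sum_{s<t}\zeta_s\Big\|^2\le12\epsilon^2TL,\qquad\mathbb ER^2\le2\tau^2.\tag{9}
$$

Each $M_{t,j}$ is a martingale with increments of norm at most $\eta/2$. Let $\nu$ be the first $t$ with $\max_j\|M_{t,j}\|>r/2$. By (P),

$$
\mathbb P(\nu\le N)\le2Ve^{-L}=\frac1N,\qquad\mathbb E\max_{t\le N}\|M_{t,j}\|^4\le C\epsilon^4.\tag{10}
$$

The stopped process $M_{t\wedge\nu}$ stays in the convex set $\mathcal M=\{M:\max_j\|M_j\|\le\frac14\}$.

**Step 2: An auxiliary network that is affine in each noise block.** Fix $h$, and take $\kappa$ from Lemma 7 with $K=\lceil L\rceil$. Extend each feature to the unit vector $\hat x_j=(x_j,\sqrt{1-\|x_j\|^2})$. For weights $y=(y_j)_j$ of the extended dimensions and $M\in\mathcal M$, consider the network with probabilities

$$
p_j=\kappa(y_j\cdot\hat x_j)+(M_j\cdot x_j)\,\kappa'(y_j\cdot\hat x_j).
$$

These satisfy $p_j\ge\kappa/2$ and $1-p_j\ge(1-\kappa)/2$. Let $H(y,M)$ be the expectation of $h$ in this network, and put $\Psi=(H,\nabla_MH)$.

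Given $X$, the probability of a configuration $b$ is a product with one factor for each unit. Factor $j$ depends only on the parameters $(y_j,M_j)$ and is affine in $M_j$. Therefore $\Psi$ is affine in each block $M_j$.

We claim that

$$
\|\nabla_M\Psi(y,M)\|_F\le6\qquad\text{for all }y\text{ and all }M\in\mathcal M.\tag{11}
$$

Put

$$
\psi_j=\frac{\kappa'(y_j\cdot\hat x_j)\,(b_j-p_j)}{p_j(1-p_j)}.
$$

Given $X,b_1,\dots,b_{j-1}$, this variable has mean zero and second moment at most $16\kappa(1-\kappa)\le4$. Since $\nabla_{M_j}H=\mathbb E[h\psi_jx_j]$, the argument of Lemma 6(i) gives $\|\nabla_MH\|\le2$.

The Hessian has zero diagonal blocks, and its $(j,k)$ block is $\mathbb E[h\psi_j\psi_kx_jx_k^\top]$. For matrices $(B_{jk})_{j<k}$, orthogonality of martingale differences, used twice, gives

$$
\mathbb E\Big(\sum_k\psi_k\,x_k\cdot\sum_{j<k}\psi_jB_{jk}^\top x_j\Big)^2\le4\sum_k\mathbb E\Big\|\sum_{j<k}\psi_jB_{jk}^\top x_j\Big\|^2\le16\sum_{j<k}\|B_{jk}\|_F^2.
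$$

By duality, the blocks above the diagonal have total Frobenius norm at most $4$. Thus $\|\nabla_M\Psi\|_F^2\le4+32$, which proves (11).

**Step 3: The noise is harmless for each fixed $y$.** The process $\Psi(y,M_{t\wedge\nu})$ is a martingale, because $\Psi$ is affine in each block and the block increments are conditionally independent and centered.

Before time $\nu$, every value of $\xi$ keeps the next point in $\mathcal M$. The linear map $\xi\mapsto(\eta a_\ell\xi_jx_j)_j$ has operator norm at most $\eta$. By (11), each increment of the martingale therefore conditionally has the tail in (G) with $c=6\eta$. Define

$$
Y(y)=\max_{t\le N}\|\Psi(y,M_{t\wedge\nu})-\Psi(y,0)\|.
$$

By (P), there is an absolute constant $C_1$ such that

$$
\mathbb E\exp\big(Y(y)^2/(C_1\epsilon^2)\big)\le2\qquad\text{for every }y.\tag{12}
$$

**Step 4: The noise is harmless for all weights at once.** We need uniformity because $\Theta_t$ depends on the noise. For $\Theta=(\theta_j)_j$, let $\pi_\Theta$ be the Gaussian law on $y$ with mean $((\theta_j,0))_j$ and covariance $v_0I$. Put

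$$
\bar\Psi(\Theta,M)=\int\Psi(y,M)\,d\pi_\Theta(y),\qquad Z=\int\exp\big(Y(y)^2/(C_1\epsilon^2)\big)\,d\pi_{W_0}(y).
$$

By (12), $\mathbb EZ\le2$, and hence $\mathbb E\log Z\le\log2$. Also

$$
\mathrm{KL}(\pi_\Theta\|\pi_{W_0})=\frac{\|\Theta-W_0\|^2}{2v_0}\le CL\|\Theta-W_0\|^2.
$$

Jensen's inequality and (D) show that, simultaneously for all $\Theta$ and all $t\le N$,

$$
\|\bar\Psi(\Theta,M_{t\wedge\nu})-\bar\Psi(\Theta,0)\|^2\le C\epsilon^2\big(L\|\Theta-W_0\|^2+\log Z\big).\tag{13}
$$

The blocks $y_j$ are independent under $\pi_\Theta$, and $\|\hat x_j\|=1$. Averaging the product of Step 2 factor by factor, the first component of $\bar\Psi$ equals $\bar Q_{\Theta,M}[h]$, where $\bar Q_{\Theta,M}$ is the network with probabilities

$$
\bar p_j=\bar\kappa(\theta_j\cdot x_j)+(M_j\cdot x_j)\,\bar\kappa'(\theta_j\cdot x_j).
$$

The second component of $\bar\Psi$ is the $M$-gradient of the first. Its blocks are

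$$
\bar Q_{\Theta,M}\Big[h\,\frac{\bar\kappa'(\theta_j\cdot x_j)}{\bar p_j(1-\bar p_j)}\,(b_j-\bar p_j)x_j\Big].\tag{14}
$$

**Step 5: Comparison with the actual networks.** For $|m|\le\frac12$, the probability $p=\sigma(\phi)+m\sigma'(\phi)$ has logit $\phi+m+\rho(\phi,m)$, where

$$
\rho(\phi,m)=\log\frac{1+m\sigma(-\phi)}{1-m\sigma(\phi)}-m.
$$

Let $A=(1+m\sigma(-\phi))(1-m\sigma(\phi))$. Then $A\ge\frac14$, $|A-1|\le C|m|$ and $p(1-p)=\sigma'(\phi)A$. Differentiation gives $\partial_m\rho=1/A-1$ and $\partial_\phi\rho=\sigma'(\phi)m^2/A$. Consequently,

$$
|\rho|\le Cm^2,\qquad|\partial_\phi\rho|\le Cm^2,\qquad|\partial_m\rho|\le C|m|.\tag{15}
$$

Work on the event $\{\nu>N\}$. Fix $t$, a unit $j$ and an input to that unit, and abbreviate

$$
\phi=w_{0,j}\cdot x_j,\qquad d=(\theta_{t,j}-w_{0,j})\cdot x_j,\qquad m=M_{t,j}\cdot x_j.
$$

Here $|m|\le r/2$. By Lemma 7, $\bar p_j=\sigma(\phi+d)+m'\sigma'(\phi+d)$ with $|m'-m|\le e^{-K}/8$. This has two consequences.

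First, the fraction in (14) is $1+O(|m|+e^{-K})$. By Lemma 6(i),

$$
\|\bar\Psi(\Theta_t,M_t)-\mathcal J_h(\bar Q_{\Theta_t,M_t})\|\le C(r+e^{-K}).\tag{16}
$$

Second, the logit of $\bar p_j$ is $\phi+d+m+\rho(\phi+d,m)+O(e^{-K})$.

Both consequences also hold with $M=0$. Since $\sqrt Ve^{-K}\le1/N$, Lemma 6 then gives

$$
\|\bar\Psi(\Theta_t,0)-\mathcal J_h(Q_{\Theta_t})\|\le C/N.\tag{17}
$$

For tangent ARM, the logits of $Q_t$ and $\bar Q_{\Theta_t,M_t}$ differ, up to $O(e^{-K})$, by

$$
\mathbf 1_{[|d+m|\le r]}\,\rho(\phi,d+m)-\rho(\phi+d,m).
$$

If $|d|\le r/2$, the indicator equals one, and the derivative bounds in (15) bound this difference by $Cr|d|$. If $|d|>r/2$, each term is at most $Cr^2\le2Cr|d|$ in absolute value. As $|d|\le\|\theta_{t,j}-w_{0,j}\|$, Lemma 6(ii) yields

$$
\|\mathcal J_h(Q_t)-\mathcal J_h(\bar Q_{\Theta_t,M_t})\|^2\le C(r^2R^2+N^{-2}).\tag{18}
$$

For plain ARM, the difference is $-\rho(\phi+d,m)$, which is at most $C\|M_{t,j}\|^2$ in absolute value. So (18) holds with $r^2R^2$ replaced by $\sum_j\|M_{t,j}\|^4$.

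**Step 6: Conclusion.** Combine (13) at $\Theta=\Theta_t$ with (16), (17) and (18). For tangent ARM, on $\{\nu>N\}$,

$$
\max_{t\le N}\|\mathcal J_h(Q_t)-\mathcal J_h(Q_{\Theta_t})\|^2\le C\epsilon^2\big(L(1+R^2)+\log Z\big)+CN^{-2}.
$$

On the complementary event, the left side is at most $2$ by Lemma 6(i). Taking expectations and using (9) and (10) gives the bound $C(\epsilon^2L\tau^2+1/N)\le C\tau^4L/N$. For plain ARM, (10) adds $CV\epsilon^4=C\tau^4V/N^2$. This proves (8) and the theorem. ∎

### B.3 Proofs of the corollaries

*Proof of Corollary 3.* Since $\nabla\mathcal E$ is $\frac12$-Lipschitz, (5) and the discrete Gronwall inequality give

$$
\max_t\|\Theta_t-W_t^*\|\le e^{\tau/2}\Big(\tau\max_t\|e_t\|+\max_t\Big\|\eta\sum_{s<t}\zeta_s\Big\|\Big).
$$

By Theorem 2(b) and (9), the mean square of this quantity is at most $Ce^\tau\tau^2(\delta^2+TL/N)$. Now apply Theorem 2(c), the Lipschitz bound on $\mathcal E_h$, and $\tau^6\le Ce^\tau$. For the total variation statement, take $h$ to be the indicator of an arbitrary event and use Jensen's inequality. ∎

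*Proof of Corollary 4.* For a large enough absolute constant in the assumption on $N$, Theorem 2 applies, and both $\delta^2/\min(\gamma,\alpha)^2$ and $\epsilon^2TL/\alpha^2$ are as small as we wish. By Theorem 2, (7), (9), and the inequalities of Markov and Doob, the following hold for all $t$ with probability at least $0.9$:

$$
\|e_t\|\le\frac\gamma2,\qquad|Q_t[f]-\mathcal E(\Theta_t)|\le\alpha,\qquad\Big\|\eta\sum_{s<t}\zeta_s\Big\|\le1,
$$

$$
\Big|\eta\sum_{s<t}\nabla\mathcal E(\Theta_s)\cdot\zeta_s\Big|\le\frac\alpha4,\qquad\eta^2\sum_{s<N}\|\tilde G_s\|^2\le\alpha.
$$

On this event, $\|\Theta_t-W_0\|\le\tau/2+1\le\tau$. The Lipschitz bound on $\nabla\mathcal E$ gives

$$
\mathcal E(\Theta_t)\ge\mathcal E(W_0)+\eta\sum_{s<t}\nabla\mathcal E(\Theta_s)\cdot\big(\nabla\mathcal E(\Theta_s)+e_s\big)-\frac\alpha2.
$$

Suppose that $\mathcal E(\Theta_s)\le\mathcal E^\circ$ for all $s<N$. By induction, every $\Theta_s$ with $s<N$ lies in the region where the gradient bound is assumed, and every summand is at least $\gamma^2/2$. Then $\mathcal E(\Theta_N)\ge\tau\gamma^2/2-\frac12>1$, which is impossible. Hence $\mathcal E(\Theta_t)>\mathcal E^\circ$ for some $t$, and for this $t$ we have $Q_t[f]\ge\mathcal E^\circ-\alpha$. ∎

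### B.4 Proof of Proposition 5

Let $\mathcal A$ be the event in the proposition. We show that on $\mathcal A$ the algorithm makes many nonzero updates, and that these force the reward to zero.

**Many updates are nonzero.** The central limit theorem gives $\mathcal E(W_0)\to\frac12$. Replacing $f$ by $f-\frac12$ in the proof of Lemma 6(i) gives $\|\nabla\mathcal E\|\le\frac14$. Since $\eta N=1$, it follows that $|\mathcal E(W_t^*)-\mathcal E(W_0)|\le\frac1{16}$. For large $V$, the event $\mathcal A$ therefore implies $\mathcal E(W_t)\in[\frac16,\frac56]$ for all $t\le N$.

The two reward values in (1) are monotone in $u$ in opposite directions. By Harris's correlation inequality, their covariance is nonpositive. Hence

$$
\mathbb P(\Delta\ne0\mid\mathcal F_t)\ge2\mathcal E(W_t)\big(1-\mathcal E(W_t)\big),
$$

which exceeds $\frac14$ on $\mathcal A$. Let $n_N$ count the nonzero updates. Its difference from the sum of these conditional probabilities is a martingale with variance at most $N$. Therefore $\mathbb P(\mathcal A\cap\{n_N<N/5\})\to0$.

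**These updates shift the probabilities.** Use the binary case of Theorem 1 in Step 1 of Appendix B.2. Then $W_N=\Theta_N+M_N$, with $\mathbb E\|\Theta_N-W_0\|\le\frac12$.

At each iteration, $\xi$ is independent of the past and of $a=|\Delta|$. The vectors $\xi$ at the successive nonzero updates, extended by fresh draws, thus form an independent sequence $\xi^{(1)},\xi^{(2)},\dots$ with law $\mathcal U$. Put $U_n=\eta\sum_{i\le n}\xi^{(i)}$, so that $M_N=U_{n_N}$.

Write $w_0$ for the common initial logit, and note that $\sigma''(w_0)=3/32$. For deterministic $n\in[N/5,N]$, symmetry and Taylor's theorem give

$$
\mathbb E\sigma(w_0+U_{n,j})=\frac14+\frac{\sigma''(w_0)\,\eta^2n}{24}+O(\eta^2)\ge\frac14+2c\eta
$$

for an absolute $c>0$ and large $N$. The coordinates are independent, and each term has variance at most $\eta$. By Chebyshev's inequality and a union bound over $n$, with probability at least $1-CN^2/V$,

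$$
\sum_j\sigma(w_0+U_{n,j})\ge\frac V4+c\eta V\qquad\text{for all }n\in[N/5,N].
$$

Thus, on $\mathcal A$ and outside an event of probability $o(1)$,

$$
\frac1{\sqrt V}\Big(\sum_j\sigma(w_{N,j})-\frac V4\Big)\ge\frac{c\sqrt V}{N}-\frac14\|\Theta_N-W_0\|.
$$

The right side tends to infinity in probability. Since $\sum_jb_j$ has variance at most $V/4$ under $Q_{W_N}$, Chebyshev's inequality gives $\mathcal E(W_N)<\frac16$ outside a further event of probability $o(1)$. This is incompatible with $\mathcal A$, so $\mathbb P(\mathcal A)\to0$. ∎
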